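# The Optimal Local Leave-One-Out Bound for the Crammer-Singer Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Yang bounded the leave-one-out (LOO) error of the Crammer-Singer multiclass support vector machine (SVM) by testing each point after a single training run. We determine how far such a test can be improved if it is local, that is, if it reads only the point's own label, multipliers, scores and kernel value. When the multipliers are spread evenly over many classes, their coefficient tends to $3/2$, and the best coefficient tends to $(1+\sqrt2)/2$. The matching examples use the Gaussian kernel, with arbitrary parameters and unrestricted input dimension. For the linear kernel, at least three classes and $C\ge1$, we also construct training sets whose LOO error tends to one while the multiclass Jaakkola-Haussler estimate tends to zero.

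**Keywords** Support vector machine; Leave-one-out error bound; Crammer-Singer multiclass SVM; Gaussian kernel; Lower bound

## 1 Introduction

The parameters of an SVM are often selected by minimizing a bound on the LOO error, since the error itself requires one training run for each point. For two classes, the bounds of Jaakkola and Haussler [4] and Joachims [5] inspect each point's multiplier and slack. The span bound [10] also uses the geometry of the other support vectors. For several classes, LOO bounds are available for output codes [7] and for the machine of Lee, Lin and Wahba [3]. For the Crammer-Singer SVM [1], Zhao and Yang [12] gave a bound in the style of Joachims, and Dhar, Cherkassky and Shah [2] later gave span bounds.

This paper asks how far the test of [12] can be improved. The natural goal is the rule of [4]: subtract the point's own term from its scores, and check whether it is still classified correctly. This rule is valid for binary machines without bias. We show that it is invalid for the Crammer-Singer SVM, and we find the best local test. Its coefficient lies between those of [4] and [12].

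The upper bound comes from a known argument, which confines the retrained solution to a ball. Okumura, Suzuki and Takeuchi [6] used it for binary classifiers with differentiable losses. Our contribution is the converse, for which we know no earlier counterpart. With the Gaussian kernel in unrestricted dimension, every point of the ball of possible score changes can be approached, whatever the multipliers and scores of the deleted point (Theorem 4). With the linear kernel and suitable margin support vectors, the worst point of the ball can be approached at all but $O(\sqrt l)$ of the $l$ training points simultaneously (Theorem 6).

Section 2 recalls the machine and Section 3 derives the bound. Sections 4 and 5 give the two constructions, and Section 6 concludes.

## 2 Crammer-Singer multiclass SVM

Let $T=\{(x_1,y_1),\dots,(x_l,y_l)\}$ with $y_i\in\{1,\dots,k\}$. Let $K$ be a kernel with feature map $\Phi$ into a Hilbert space $\mathcal H$. Write $\phi_i=\Phi(x_i)$ and $K_{ij}=\langle\phi_i,\phi_j\rangle$.

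Superscripts denote coordinates in $\mathbb R^k$, and $|\cdot|$ is the Euclidean norm. Let $E=\{u\in\mathbb R^k:\sum_ru^r=0\}$, and let $\bar e_r=e_r-\frac1k\mathbf 1$ be the projection of the $r$-th coordinate vector on $E$. Linear maps $\mathcal H\to E$ carry the Hilbert-Schmidt norm $\|\cdot\|$, and $u\otimes\phi$ is the map $z\mapsto\langle\phi,z\rangle u$.

The machine is the minimizer $W$ of

$$\tfrac12\|W\|^2+C\sum_i\ell_{y_i}(W\phi_i),\qquad \ell_y(u)=\max_{m\ne y}(1-u^y+u^m)_+ . \tag{1}$$

It predicts the class with the largest score. We have $W=\sum_i\alpha_i\otimes\phi_i$, where the multipliers $\alpha_i\in E$ solve the dual problem

$$\max\ -\tfrac12\sum_{i,j}K_{ij}\langle\alpha_i,\alpha_j\rangle+\sum_i\alpha_i^{y_i}\quad\text{s.t.}\quad \alpha_i^{y_i}\le C,\quad \alpha_i^r\le0\ \ (r\ne y_i). \tag{2}$$

The multipliers are unique when the kernel matrix is nonsingular. Put $f_i=W\phi_i$ and $\xi_i=\ell_{y_i}(f_i)$.

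Call a triple $(y,\alpha,f)$ with $\alpha,f\in E$ *admissible* if $-\alpha$ is a subgradient of $C\ell_y$ at $f$. With $\xi=\ell_y(f)$, this means that

$$\alpha=a(e_y-p),\qquad 0\le a\le C, \tag{3}$$

where $p$ is a probability vector with $p^y=0$, that $a=C$ if $\xi>0$, and that $f^y-f^m=1-\xi$ whenever $ap^m>0$. By the KKT conditions, vectors $\alpha_i$ solve (2) if and only if all the triples $(y_i,\alpha_i,\sum_jK_{ij}\alpha_j)$ are admissible. We write $a_i,p_i$ for the quantities in (3) at the point $i$. A *margin support vector* is a point with $0<a_i<C$.

## 3 Derivation of the local LOO error bound

**Definition 1. (LOO error)** Let $W_{-t}$ minimize (1) with the $t$-th point deleted and the same $C$. Put $\Delta_t=W-W_{-t}$ and $d_t=\Delta_t\phi_t$. The point $t$ is a *LOO error* if $y_t$ is not the unique highest-scoring class of $f_t-d_t$. The fraction of such points is $R_{\rm LOO}(T)$.

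Ties count as errors here, but none of our examples relies on this convention.

**Definition 2. (Local test)** A *local test* decides whether to count the point $t$ from $(y_t,\alpha_t,f_t)$ and $K_{tt}$ alone. It may depend on $k$, $C$ and the kernel parameters.

Define

$$g_i(u)=C\ell_{y_i}(f_i-u)-C\ell_{y_i}(f_i)-\langle\alpha_i,u\rangle,$$

$$J_t(\Delta)=\tfrac12\|\Delta\|^2-\langle\alpha_t,\Delta\phi_t\rangle+\sum_{i\ne t}g_i(\Delta\phi_i). \tag{4}$$

Each $g_i$ is convex and vanishes at $0$. By admissibility it is nonnegative.

**Lemma 1.** *(i) $\Delta_t$ minimizes $J_t$.*

*(ii) $|d_t|^2\le K_{tt}\langle\alpha_t,d_t\rangle$. That is, $d_t$ lies in the ball of $E$ having the segment $[0,K_{tt}\alpha_t]$ as a diameter.*

*(iii) Suppose that $(y_i,\alpha_i+\beta_i,f_i)$ is admissible for all $i\ne t$, and put $S=\alpha_t\otimes\phi_t-\sum_{i\ne t}\beta_i\otimes\phi_i$. Then, for every $\Delta$,*

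$$\|\Delta_t-S\|^2\le\|S\|^2+2J_t(\Delta).$$

**Proof:** (i) Substitute $W-\Delta$ in the objective without the point $t$, and use $W=\sum_i\alpha_i\otimes\phi_i$. The result is $J_t(\Delta)$ plus a constant.

(ii) For $0\le\lambda<1$ we have $g_i(\lambda u)\le g_i(u)$. Hence $J_t(\Delta_t)\le J_t(\lambda\Delta_t)$ gives

$$\tfrac12(1-\lambda^2)\|\Delta_t\|^2\le(1-\lambda)\langle\alpha_t,d_t\rangle.$$

Divide by $1-\lambda$, let $\lambda\to1$, and use $|d_t|^2\le K_{tt}\|\Delta_t\|^2$.

(iii) The subgradient inequality gives $g_i(u)\ge\langle\beta_i,u\rangle$. Therefore $J_t(\Delta)\ge J_t(\Delta_t)\ge\frac12\|\Delta_t\|^2-\langle S,\Delta_t\rangle$. □

**Theorem 2.** *Put*

$$\theta(p)=\tfrac12\Big(1+\max_mp^m+\sqrt{2+2|p|^2}\Big). \tag{5}$$

*For every kernel and every training set,*

$$R_{\rm LOO}(T)\le\frac1l\,\#\{t:\ a_t>0,\ \ \theta(p_t)\,a_tK_{tt}+\xi_t\ge1\}. \tag{6}$$

**Proof:** If $a_t=0$, then $d_t=0$ and $\xi_t=0$, so there is no error. If $t$ is an error, there is $m\ne y_t$ such that $s=e_{y_t}-e_m$ satisfies

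$$1-\xi_t\le\langle s,f_t\rangle\le\langle s,d_t\rangle\le\tfrac12K_{tt}\big(\langle s,\alpha_t\rangle+\sqrt2\,|\alpha_t|\big).$$

The last step is Lemma 1(ii). Finally, $\langle s,\alpha_t\rangle=a_t(1+p_t^m)$ and $|\alpha_t|^2=a_t^2(1+|p_t|^2)$. □

We record the extreme point of the ball for $K_{tt}=1$. Given $\alpha\neq0$ as in (3), let $m$ maximize $p^m$, and put $s=e_y-e_m$. Then

$$d^*=\tfrac12\Big(\alpha+\frac{|\alpha|}{\sqrt2}\,s\Big)\quad\text{satisfies}\quad\langle\alpha-d^*,d^*\rangle=0,\qquad\langle s,d^*\rangle=a\,\theta(p). \tag{7}$$

Two other tests have the form (6).

* The *multiclass Jaakkola-Haussler estimate* counts the errors of the scores $f_t-K_{tt}\alpha_t$. It is the right side of (6) with $\theta_{\rm JH}(p)=1+\max_mp^m$ in place of $\theta$.
* The test of [12] counts every point with $a_t=C$. It counts a margin support vector when

$$\frac1{a_t}\Big(\tfrac12|\alpha_t|^2K_{tt}+\sum_{i\ne t}\langle\alpha_t,\alpha_i\rangle K_{ti}\Big)-a_tK_{tt}<0. \tag{8}$$

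For a margin support vector $\langle\alpha_t,f_t\rangle=a_t$. So (8) says that $\theta_{\rm ZY}(p_t)a_tK_{tt}>1$, where $\theta_{\rm ZY}(p)=\frac12(3+|p|^2)$.

The inequalities $\max_mp^m\le|p|\le\frac12(1+|p|^2)$ and $1+|p|\le\sqrt{2+2|p|^2}\le\frac12(3+|p|^2)$ give

$$\theta_{\rm JH}\le\theta\le\theta_{\rm ZY}.$$

Both comparisons are strict unless $p$ is concentrated on one class. For $p$ uniform on $j$ classes, the values are as follows.

| $j$ | $\theta_{\rm JH}$ | $\theta$ | $\theta_{\rm ZY}$ |
|---|---|---|---|
| 1 | 2 | 2 | 2 |
| 2 | 1.5 | 1.616 | 1.75 |
| 9 | 1.111 | 1.301 | 1.556 |
| $\to\infty$ | 1 | $(1+\sqrt2)/2$ | 1.5 |

**Remark.** In [12] the sum in (8) is printed over margin support vectors only. We have included all $i\ne t$, as identity (26) of that paper requires. The correction is necessary. Take the linear kernel and $C=1$, with $(2,1),(2,-1)$ in class 1 and $(1,0)$ in class 2. Then $(a_1,a_2,a_3)=(\frac5{16},\frac5{16},1)$, and the printed bound is $\frac13$. Deleting either of the first two points leaves multipliers $(\frac12,1)$ and gives the deleted point margin $-1$. The third point is also an error, so $R_{\rm LOO}=1$.

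## 4 Optimality for the Gaussian kernel

In this section $K(x,x')=\exp(-\gamma|x-x'|^2)$. Rescaling the inputs, we may take $\gamma=\frac12$. In every dimension we use the standard feature map (see [9])

$$\Phi(v)=\big(e^{-|v|^2/2}\,v^\mu/\sqrt{\mu!}\,\big)_\mu\in\ell^2,$$

where $\mu$ runs over multi-indices. Let $\mathcal H_0$ be the feature space of $\mathbb R^2$. For a map $\Delta:\mathcal H_0\to E$, write $\Delta(v)=\Delta\Phi(v)$, and let $\Delta[\mu]\in E$ be its value on the $\mu$-th basis vector.

The first lemma shows that constraints on pairwise score differences can force $\Delta(0)$ into a prescribed direction, at almost no cost in norm.

**Lemma 3.** *Let $d\in E$ have distinct coordinates, and let $\eta,L>0$. There is $D:\mathcal H_0\to E$ with $D(0)=d$ and $\|D\|^2\le|d|^2+\eta$ that has the following property. If $\|\Delta\|\le L$ and*

$$\Delta^r(v)-\Delta^m(v)\le\big(D^r(v)-D^m(v)\big)_+\quad\text{for all }r\ne m,\ v\in\mathbb R^2, \tag{9}$$

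*then $\Delta(0)$ is within $\eta$ of the segment $[0,d]$.*

**Proof:** Let $b$ be a positive multiple of the projection of $(\exp d^r)_r$ on $E$, with $|b|^2\le\eta$. Its coordinates are distinct. The planar points $(d^r,b^r)$ lie on a strictly convex curve, so no three are collinear.

For $N\ge1$ put $\nu=(N,N+1)$. Let $D[0]=d$ and $D[\nu]=b$, and let all other coefficients vanish. Then

$$D(v)=e^{-|v|^2/2}\big(d+P(v)b\big),\qquad P(v)=v^\nu/\sqrt{\nu!}.$$

We show that some $N$ works. Suppose that $\Delta$ satisfies (9) and $\|\Delta\|\le L$. Fix $r\ne m$, and put

$$c=-\frac{d^r-d^m}{b^r-b^m},\qquad A_\mu=\Delta[\mu]^r-\Delta[\mu]^m .$$

One of $N,N+1$ is odd, so there is $v=(v_1,v_2)$ with $P(v)=c$. Then $P=c$, and hence $D^r=D^m$, on the whole curve $(z^{N+1}v_1,z^{-N}v_2)$, $z>0$. Applying (9) to $(r,m)$ and $(m,r)$ on this curve gives

$$\sum_\mu A_\mu\frac{v^\mu}{\sqrt{\mu!}}\,z^{(N+1)\mu_1-N\mu_2}=0\qquad(z>0).$$

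By the Cauchy-Schwarz inequality, the series converges absolutely and locally uniformly on $\mathbb C\setminus\{0\}$. It therefore vanishes identically, and so does its constant Laurent coefficient. The exponent of $z$ is zero exactly when $\mu=j\nu$ for an integer $j\ge0$. Thus

$$\sum_{j\ge0}A_{j\nu}\,c^j\sqrt{(\nu!)^j/(j\nu)!}=0 .$$

Now $(j\nu)!/(\nu!)^j\ge\prod_{i=2}^j\binom{iN}{N}\ge2^{N(j-1)}$ for $j\ge2$, and $c$ does not depend on $N$. Hence

$$|A_0+cA_\nu|\le\sqrt2\,L\sum_{j\ge2}|c|^j\,2^{-N(j-1)/2}\longrightarrow0\qquad(N\to\infty). \tag{10}$$

Suppose the conclusion fails for every $N$, and choose a counterexample $\Delta$ for each. Along a subsequence, $(\Delta[0],\Delta[\nu])$ converges to some $(u,w)$, with $u$ at distance at least $\eta$ from $[0,d]$. By (10), there are numbers $\lambda_{rm}$ with

$$(u^r-u^m,\ w^r-w^m)=\lambda_{rm}\,(d^r-d^m,\ b^r-b^m).$$

We now use the familiar fact that parallel drawings of a triangle are similar. Sum these equations around any three classes. Since the three planar points are not collinear, the three factors are equal. So all the $\lambda_{rm}$ equal one number $\lambda$, and $u=\lambda d$. Condition (9) at $v=0$ passes to the limit and forces $0\le\lambda\le1$. This is a contradiction. □

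**Theorem 4.** *Let $k\ge2$ and $C,\gamma,\delta>0$. Let $(y,\alpha,f)$ be admissible with $\alpha\ne0$, and let $d\in E$ satisfy $|d|^2\le\langle\alpha,d\rangle$. There are a training set of distinct points in some $\mathbb R^n$ and an index $t$ such that, for the Gaussian kernel,*

*(i) $(y_t,\alpha_t,f_t)=(y,\alpha,f)$;*

*(ii) $\xi_i=0$ and $a_i<\delta$ for all $i\ne t$;*

*(iii) $|d_t-d|<\delta$.*

**Proof:** Vectors with distinct coordinates are dense in the ball, so we may assume that $d$ is one. We first choose points in the plane, together with the scores that we want them to have. Then we add distant clusters which produce those scores exactly.

*Step 1: the planar points.* Put $\psi(u)=\frac12|u|^2-\langle\alpha,u\rangle$. For $0\le\lambda\le1$, the assumption on $d$ gives

$$\psi(\lambda d)-\psi(d)\ge\tfrac12(1-\lambda)^2|d|^2.$$

By compactness, there is $\eta>0$ such that every $u$ within $\eta$ of $[0,d]$ with $\psi(u)\le\psi(d)+\eta$ satisfies $|u-d|<\delta/2$. Take $D$ from Lemma 3 with this $\eta$ and $L=2|\alpha|$.

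Choose distinct nonzero points $v_1,v_2,\ldots\in\mathbb R^2$ with labels $y_j$, so that the points of each class are dense. Define $f_j\in E$ by

$$f_j^{y_j}-f_j^m=1+\big(D^{y_j}(v_j)-D^m(v_j)\big)_+\qquad(m\ne y_j).$$

Then $(y_j,0,f_j)$ is admissible. Let $\Gamma_h$ minimize

$$F_h(\Delta)=\tfrac12\|\Delta\|^2-\langle\alpha,\Delta(0)\rangle+C\sum_{j=1}^h\ell_{y_j}\big(f_j-\Delta(v_j)\big).$$

The $j$-th loss is the largest violation of (9) at $v_j$ with $r=y_j$. In particular, it vanishes for $\Delta=0$ and for $\Delta=D$. Hence $\|\Gamma_h\|\le2|\alpha|$ and $F_h(\Gamma_h)\le\psi(d)+\eta$.

Let $\Gamma$ be the weak limit of a subsequence of the $\Gamma_h$. Then $\|\Gamma\|\le2|\alpha|$. The $F_h$ increase with $h$ and are weakly lower semicontinuous, so $F_h(\Gamma)\le\psi(d)+\eta$ for every $h$.

If $\Gamma$ violated (9), it would do so by a fixed amount on an open set. That set contains infinitely many $v_j$ of each class, so $F_h(\Gamma)$ would tend to infinity. Thus $\Gamma$ satisfies (9). Also $\psi(\Gamma(0))\le F_h(\Gamma)\le\psi(d)+\eta$. Lemma 3 and the choice of $\eta$ give $|\Gamma(0)-d|<\delta/2$. Evaluation at $0$ is weakly continuous, so we can fix $h$ with

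$$|\Gamma_h(0)-d|<\delta/2. \tag{11}$$

*Step 2: the clusters.* Put $v_0=0$ and $f_0=f$. The point $(v_0,y)$ will have index $t$. Gaussian kernel matrices of distinct points are nonsingular, so there are $c_0,\dots,c_h\in E$ with

$$K(v_j,v_0)\,\alpha+\sum_{i=0}^hK(v_j,v_i)\,c_i=f_j\qquad(0\le j\le h). \tag{12}$$

Fix $B>\max(1,1/C,1/\delta)$, and let $M$ be a large integer. For each $j$, add a fixed multiple of $\mathbf 1$ to $Bc_j$ to obtain a vector $\tilde\omega_j$ with all coordinates at least 1. For large $M$, the equation $M\lambda=|\tilde\omega_j+\lambda f_j|^2$ has a root $\lambda_j$ in $(0,2|\tilde\omega_j|^2/M)$, by the intermediate value theorem. Put $\omega_j=\tilde\omega_j+\lambda_jf_j$. For each class $r$ define

$$\varepsilon_{jr}=\frac{\omega_j^r}M,\qquad \rho_{jr}=\frac{B-1+M\varepsilon_{jr}^2}{M-1},\qquad \beta_{jr}=\frac{\bar e_r-\varepsilon_{jr}f_j}B .$$

For large $M$ we have $0<\varepsilon_{jr}=O(1/M)$ and $\varepsilon_{jr}^2<\rho_{jr}<1$. Since $\sum_r\omega_j^r\bar e_r=Bc_j+\lambda_jf_j$, the choice of $\lambda_j$ gives

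$$\sum_rM\varepsilon_{jr}\beta_{jr}=c_j . \tag{13}$$

For each pair $(j,r)$ add a cluster of $M$ points of class $r$,

$$x_{jri}=v_j+\sqrt{\ln(\rho_{jr}/\varepsilon_{jr}^2)}\;u_{jr}+\sqrt{\ln(1/\rho_{jr})}\;u_{jri}\qquad(1\le i\le M).$$

Here all the $u_{jr}$ and $u_{jri}$ are orthonormal and orthogonal to $\mathbb R^2$. The features decompose as

$$\Phi(x_{jri})=\varepsilon_{jr}\Phi(v_j)+\zeta_{jri},\qquad \zeta_{jri}\perp\mathcal H_0 .$$

Evaluating the kernel shows that vectors $\zeta$ from different clusters are orthogonal. Within a cluster, their squared norms are $1-\varepsilon_{jr}^2$ and their inner products are $\rho_{jr}-\varepsilon_{jr}^2$. So $Z_{jr}=\sum_i\zeta_{jri}$ satisfies

$$\langle Z_{jr},\zeta_{jri}\rangle=B,\qquad\|Z_{jr}\|^2=MB. \tag{14}$$

The training set consists of $v_0,\dots,v_h$ and the clusters. Assign the multiplier $\alpha$ to $v_0$, zero to $v_1,\dots,v_h$, and $\beta_{jr}$ to $x_{jri}$. By (13), these multipliers give

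$$W=\alpha\otimes\Phi(v_0)+\sum_jc_j\otimes\Phi(v_j)+\sum_{j,r}\beta_{jr}\otimes Z_{jr}.$$

By (12), the score at $v_j$ is $f_j$. By (14), the score at $x_{jri}$ is $\varepsilon_{jr}f_j+B\beta_{jr}=\bar e_r$, so all its margins equal 1. For large $M$, we have $\beta_{jr}^m<0$ for $m\ne r$ and $0<\beta_{jr}^r<1/B$. All triples are therefore admissible, and these multipliers are the unique solution of (2). This proves (i) and (ii).

*Step 3: deleting $v_0$.* Extend $\Gamma_h$ by zero on $\mathcal H_0^\perp$. It still minimizes $F_h$ on the larger space. The function $J_t$ is $F_h$ plus the nonnegative terms of the cluster points. By (14), the map

$$\Gamma'=\Gamma_h-\frac1B\sum_{j,r}\varepsilon_{jr}\,\Gamma_h(v_j)\otimes Z_{jr}$$

vanishes at every cluster point. It agrees with $\Gamma_h$ on $\mathcal H_0$, and $\|\Gamma'\|^2=\|\Gamma_h\|^2+O(1/M)$. Strong convexity of $F_h$ now gives

$$F_h(\Gamma_h)+\tfrac12\|\Delta_t-\Gamma_h\|^2\le F_h(\Delta_t)\le J_t(\Delta_t)\le J_t(\Gamma')=F_h(\Gamma_h)+O(1/M).$$

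For large $M$, this and (11) prove (iii). □

It follows that (6) is optimal, apart from the case of equality in its test.

**Corollary 5.** *Fix $k\ge2$, $C$ and $\gamma$. Suppose that a local test for the Gaussian kernel has one of the following properties.*

*(a) On every training set in every dimension, it counts each LOO error.*

*(b) On every training set in every dimension, its count is at least $l\,R_{\rm LOO}(T)$. Moreover, for some $\delta>0$ it counts no point with $\xi=0$ and $a<\delta$.*

*Then it counts every admissible triple with $a>0$ and $\theta(p)a+\xi>1$.*

**Proof:** Apply Theorem 4 to the triple, with $d=d^*$ from (7) and a sufficiently small $\delta$. Since $\langle s,f-d^*\rangle=1-\xi-a\theta(p)<0$, the point $t$ is a LOO error. In case (a) it is counted. In case (b) some point is counted, and by Theorem 4(ii) this can only be $t$. □

**Remark.** Lemma 1 and Theorem 4 also hold for the Weston-Watkins loss $\sum_{m\ne y}(1-u^y+u^m)_+$ [11], with admissibility defined by its subgradients. Lemma 1 uses only convexity. This loss dominates $\ell_y$ and has the same zero set. Hence Step 1 is unchanged, and the auxiliary triples in Step 2 remain admissible.

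## 5 Training sets on which almost every point is extremal

Theorem 4 controls one point of a large training set. A smaller coefficient might therefore still give a bound up to a small additive error. The next theorem rules this out for bounds that are to hold for all kernels.

**Theorem 6.** *Fix $k\ge3$ and a probability vector $p$ with $p^1=0$ that is not concentrated on one class. Fix $a$ and $C$ with*

$$1/\theta(p)<a<1/\theta_{\rm JH}(p),\qquad C>a .$$

*For arbitrarily large $n$ there are training sets $T_0\subset T$ of linearly independent unit vectors, of sizes $n$ and $n+O(\sqrt n)$, with the following properties for the linear kernel.*

*(i) Each point of $T_0$ is a margin support vector, with the same scores and multiplier in both sets. Its multiplier is a coordinate permutation of $\alpha=a(e_1-p)$.*

*(ii) $R_{\rm LOO}(T_0)=0$.*

*(iii) Every point of $T_0$ is a LOO error in $T$. Thus $R_{\rm LOO}(T)\ge1-O(n^{-1/2})$.*

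**Proof:** Implied constants depend only on $k,p,a,C$. Put $f=\bar e_1$, take $d=d^*$ from (7), and let $w=\alpha-d$. Then $w\perp d$.

A triple $(1,\beta,f)$ with $\beta\in E$ is admissible exactly when $\beta^1\le C$ and $\beta^r\le0$ for $r\ne1$. This holds for $\beta=\alpha$. It holds for $\beta=d$ because $|\alpha|\le\sqrt2\,a$. Since $a<C$ and $w$ vanishes outside the support of $\alpha$, it also holds for $\beta=\alpha+w/(G-1)$ when the integer $G\ge2$ is large enough. Fix such a $G$.

*Step 1: the set $T_0$.* Let $n$ be a large multiple of $k!\,G$. Divide $n$ indices into $k!\,G$ equal blocks, with $G$ blocks for each permutation $\pi$ of the classes. Write $\pi_i$ for the permutation attached to the index $i$.

For $0\le\tau\le1$ put $\sigma=\sqrt{1-\tau^2}$ and $b=f-\sigma^2\alpha$. Since $1+|p|^2\le\theta_{\rm JH}(p)$,

$$\langle\alpha,b\rangle\ge a-a^2(1+|p|^2)>0 .$$

By the intermediate value theorem, we can choose $\tau^2=O(1/n)$ with

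$$n\tau^2\langle\alpha,b\rangle=(k-1)|b|^2 .$$

Let $u_1,\dots,u_n$ be orthonormal and orthogonal to a copy of $E$. Define

$$x_i=\sigma u_i+\tau\,\pi_ib/|b|,\qquad y_i=\pi_i(1),\qquad\alpha_i=\pi_i\alpha .$$

The average of $\pi\alpha\otimes\pi b$ over all $\pi$ commutes with permutations, annihilates $\mathbf 1$ and has trace $\langle\alpha,b\rangle$. So it equals $\langle\alpha,b\rangle/(k-1)$ times the identity on $E$. Consequently $W_0=\sum_i\alpha_i\otimes x_i$ satisfies

$$W_0x_i=\sigma^2\pi_i\alpha+\pi_ib=\pi_if .$$

All triples are admissible, so $W_0$ is the machine trained on $T_0$.

Apply Lemma 1(iii) with all $\beta_i=0$ and $\Delta=\alpha_t\otimes u_t$. This map vanishes at the other points, so

$$\|\Delta_t-\alpha_t\otimes x_t\|^2\le2(1-\sigma)|\alpha|^2\to0.$$

The smallest LOO margin of each point thus tends uniformly to $1-a\theta_{\rm JH}(p)>0$. This proves (ii).

*Step 2: the added points.* For each block $A$, with permutation $\pi$, define coefficients as follows. Put $c_{Ai}=1$ on $A$, put $c_{Ai}=-1/(G-1)$ on the other blocks of $\pi$, and put $c_{Ai}=0$ elsewhere. These coefficients sum to zero. Hence

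$$Z_A=\sum_ic_{Ai}x_i=\sigma\sum_ic_{Ai}u_i,\qquad W_0Z_A=0,\qquad|Z_A|=\Theta(\sqrt n).$$

Let $U_A$ be a linear isometry defined on $E$ which sends $\pi d/|d|$ to $Z_A/|Z_A|$. It sends the orthogonal complement of $\pi d$ into new dimensions reserved for $A$. Then $W_0U_A=0$.

Put $\varepsilon=1/n$, $\kappa=\sqrt{(1-\varepsilon^2)k/(k-1)}$ and $M=\lceil M_0\sqrt n\,\rceil$, where the constant $M_0$ is chosen in Step 4. For every block $A$, class $r$ and sign, add $M$ unit vectors of class $r$,

$$x_j=\pm\kappa\,U_A\bar e_r+\varepsilon u_j ,$$

each with its own new orthonormal direction $u_j$. These points lie near the vertices of a regular simplex and of its negative. There are $O(\sqrt n)$ of them, and all points of the resulting set $T$ are linearly independent.

Give each added point of class $r$ the multiplier $\alpha_j=\frac{Ck}{k-1}\bar e_r$, and keep the old multipliers. The two signs cancel, so

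$$W=W_0+\varepsilon\sum_{j\text{ added}}\alpha_j\otimes u_j .$$

The scores on $T_0$ are unchanged, and $f_j=\varepsilon^2\alpha_j$. For large $n$ we have $\xi_j>0$, and all wrong classes are tied at $x_j$. So $(r,\beta,f_j)$ is admissible for every $\beta\in E$ with $\beta^r=C$ and all other coordinates nonpositive. This includes $\beta=\alpha_j$, which proves (i).

*Step 3: an upper estimate for $J_t$.* Fix a point $t$ of $T_0$. To simplify notation let $\pi_t$ be the identity. The other cases follow by permuting coordinates. Let $\Pi$ be the orthogonal projection of $E$ on $d^\perp$, and put

$$\Delta=d\otimes u_t+\sum_A\lambda_A\,\Pi U_A^*,\qquad\lambda_A=\frac{|d|\,\langle u_t,Z_A\rangle}{|Z_A|}=O(n^{-1/2}).$$

Only blocks with the identity permutation have $\lambda_A\ne0$. For these, $\Pi U_A^*$ vanishes on vectors orthogonal to the dimensions reserved for $A$. It follows that $\Delta x_t=\sigma d$, that $\Delta$ vanishes at the other points of $T_0$, and that $\Delta U_A$ is $\lambda_A$ times the identity of $E$ for every $A$.

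At an added point of class $r$, both $f_j$ and $\Delta x_j$ are therefore small multiples of $\bar e_r$. For $z\le1$ we have $\ell_r(z\bar e_r)=1-z$ and $\langle\alpha_j,z\bar e_r\rangle=Cz$. Hence $g_j(\Delta x_j)=0$. Using $\langle\alpha,d\rangle=|d|^2$, we obtain

$$J_t(\Delta)=-\tfrac12|d|^2+O(1/n). \tag{15}$$

*Step 4: matching multipliers.* Now let $A$ be the block containing $t$. For the other points of $T_0$ put $\beta_i=-c_{Ai}w$. Each multiplier that changes becomes $d$ or $\alpha+w/(G-1)$, so its triple remains admissible. Moreover,

$$\sum_{i\in T_0,\ i\ne t}\beta_i\otimes x_i=w\otimes x_t-w\otimes Z_A. \tag{16}$$

Let $q=(d^rw^r)_r$. This vector lies in $E$ because $w\perp d$. For the $M$ added points with block $A$, class $r$ and positive sign, put

$$\beta_j=\frac{|Z_A|}{M\kappa|d|}\,(d^rw-q).$$

For the other added points put $\beta_j=0$. Then $\beta_j\in E$ and $\beta_j^r=0$. If $M_0$ is large enough, all coordinates of $\beta_j$ are at most $C/(k-1)$ in absolute value. So $(r,\alpha_j+\beta_j,f_j)$ is admissible. Since $\sum_rd^r\bar e_r=d$ and $\sum_r\bar e_r=0$,

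$$\sum_{j\text{ added}}\beta_j\otimes x_j=w\otimes Z_A+\varepsilon\sum_{j\text{ added}}\beta_j\otimes u_j . \tag{17}$$

The last term has norm $O(\varepsilon\sqrt M)=o(1)$.

By (16) and (17), the map in Lemma 1(iii) is $S=d\otimes x_t+o(1)$. That lemma and (15) give $\|\Delta_t-S\|\to0$, so $d_t\to d$. All estimates are uniform in $t$. By (7), the LOO margin $\langle s,f-d_t\rangle$ tends to $1-a\theta(p)<0$. This proves (iii). □

**Corollary 7.** *Let $k\ge3$ and $C\ge1$. Let $\theta'$ be invariant under permutations, with $\theta'(p)<\theta(p)$ for some $p$ as in Theorem 6. Then, for the linear kernel, there are training sets with $l\to\infty$ and $R_{\rm LOO}=1-O(l^{-1/2})$ on which the right side of (6), computed with $\theta'$, is $O(l^{-1/2})$. This applies in particular to the multiclass Jaakkola-Haussler estimate.*

**Proof:** In Theorem 6, take $a$ so close to $1/\theta(p)$ that $a\theta'(p)<1$. We have $a<1\le C$. No point of $T_0$ is counted. □

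## 6 Conclusions

For the Crammer-Singer SVM, the best local LOO test is $\theta(p)aK(x,x)+\xi\ge1$, up to the case of equality. Restricting to the Gaussian kernel permits no improvement when the input dimension is free. For the linear kernel and $C\ge1$, lowering the coefficient at any $p$ supported on several classes can make the estimate tend to zero while the LOO error tends to one.

The examples are worst cases in high dimension. We have not shown that Theorem 4 holds in a fixed dimension, or that Theorem 6 holds for the Gaussian kernel. Bounds that use further entries of the kernel matrix, such as [2, 8, 10], fall outside the optimality statement.
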